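# Asymptotic Optimality of SURE Cepstrum Smoothing for Gaussian Signals Without a Search Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *SURESmooth* method of Lai, Lee, Wong, and Yao smooths the empirical cepstrum on a transformed grid and tunes two parameters by Stein's unbiased risk estimation (SURE). Its asymptotic optimality was proved under four assumptions: exactly normal and independent empirical coefficients, a finite search grid, a bounded smoothing matrix, and summable reciprocal risks. For the standard normal kernel, this paper proves a finite-sample oracle inequality that needs none of them. It holds for the actual empirical cepstrum of a zero-mean stationary Gaussian signal whose cepstral coefficients are absolutely summable with weights $|k|^{1/2}$. The search set may be any nonrandom set, including the whole parameter quadrant. With $2n$ observations, optimality follows once the oracle risk, in units of the noise variance, grows faster than $(\ln\ln n)^2$. This growth is established for every nonwhite ARMA spectrum that is everywhere positive. For these spectra the oracle risk is only $O(\ln n)$, too small for bounds that pay the logarithm of a polynomial grid size.**

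***Index Terms*—ARMA signals, bandwidth selection, cepstrum, local linear regression, oracle inequality, Stein's unbiased risk estimation (SURE).**

## I. Introduction

The cepstrum was introduced in [2] and is now a standard tool of spectral analysis. Its empirical version is noisy, and is usually improved by thresholding [3] or by smoothing. Lai *et al.* [1] proposed the smoothing method *SURESmooth* and proved that its automatic tuning is asymptotically optimal in an idealized model. The aim of this paper is to prove optimality for the signal itself, with no restriction on the tuning parameters.

Let $y_0,\ldots,y_{2n-1}$, $n\ge2$, be observed from a real stationary signal with autocovariances $\gamma_k$ and spectrum $\Phi(\omega)=\sum_k\gamma_ke^{-\mathrm ik\omega}>0$. Put $\omega_j=\pi j/n$ and $\hat\Phi_j=(2n)^{-1}|\sum_ty_te^{-\mathrm i\omega_jt}|^2$. For $0\le k\le n$, the true and empirical cepstral coefficients are

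$$c_k=\frac1{2n}\sum_{j=0}^{2n-1}\ln\Phi(\omega_j)\,e^{\mathrm ik\omega_j},\qquad \hat c_k=\frac1{2n}\sum_{j=0}^{2n-1}(\ln\hat\Phi_j+\gamma_E)\,e^{\mathrm ik\omega_j},$$

where $\gamma_E$ is Euler's constant. The analysis in [1] treats as exact the approximation

$$\hat{\mathbf c}\sim N(\mathbf c,\sigma^2\mathbf D),\qquad \sigma^2=\frac{\pi^2}{12n},\qquad \mathbf D=\operatorname{diag}(2,1,\ldots,1,2).\tag{1}$$

*SURESmooth* has the form $\mathbf S(\theta)\hat{\mathbf c}$, with $\theta=(h,r)$ chosen from a search set $\mathcal A_n$. Write $L(\theta)=\|\mathbf S(\theta)\hat{\mathbf c}-\mathbf c\|^2/(n+1)$, and let $R(\theta)$ be its mean under (1). Theorem 2 of [1] states that the SURE choice $\hat\theta$ satisfies

$$L(\hat\theta)\Big/\inf_{\theta\in\mathcal A_n}L(\theta)\xrightarrow{P}1\tag{2}$$

if (1) holds, $\mathcal A_n$ is a finite grid, and

- (A1) the matrices $\mathbf S(\theta)$ are uniformly bounded in operator norm;
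- (A2) $\sum_{\theta\in\mathcal A_n}\{n^2R(\theta)\}^{-1}\to0$.

These assumptions are restrictive. Model (1) is only a limit for real signals, and (A2) excludes every continuous search set. Moreover, we show that $n^2\inf_\theta R(\theta)=O(\ln n)$ for ARMA signals. For them, (A2) allows only $o(\ln n)$ grid points with risk within a constant factor of the best.

For the standard normal kernel, we show that (A1) always holds and that (1) can be replaced by Gaussianity of the signal and a summability condition on its cepstrum. The search set can then be arbitrary, and (A2) can be replaced by $n^2\inf_{\mathcal A_n}R/(\ln\ln n)^2\to\infty$.

Section II describes the estimator, and Section III gives the oracle inequality and compares it with earlier work. Section IV verifies the growth condition for ARMA and other signals. Section V contains concluding remarks, and the proofs are in the appendices.

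## II. The *SURESmooth* Method

### A. Grid Transformation

Let $\theta=(h,r)\in(0,\infty)^2$ and $q=e^{-r}$. The method moves the index $k$ to $k'=n(1-q^k)/(1-q^n)$. Then $(k'-j')/h=x_j-x_k$, where

$$x_j=aq^j,\qquad a=\frac{n}{h(1-q^n)}.\tag{3}$$

We work with the design points $x_0>\cdots>x_n$. Their gaps $\Delta_j=x_j-x_{j+1}=(1-q)x_j$ decrease with $j$.

### B. Local Linear Smoothing

The estimate of $c_k$ is the value at $x_k$ of the least squares line fitted to the points $(x_j,\hat c_j)$ with weights $w_{kj}=\exp\{-(x_j-x_k)^2/2\}$. This defines $\mathbf S=\mathbf S(\theta)$. The standard normal kernel is the one implemented in [1], and it is used throughout this paper. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

*Theorem 1:* For all $n$ and $\theta$, $\|\mathbf S\|^2\le12$, $0<S_{kk}\le1$, and $2\le\|\mathbf S\|_F^2\le\operatorname{tr}\mathbf S$. In particular, (A1) always holds.

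The proof is in Appendix A.

### C. Risk Estimation

The SURE criterion [4] under (1) is

$$\hat R(\theta)=\frac1{n+1}\Big\{\|\mathbf S\hat{\mathbf c}-\hat{\mathbf c}\|^2-\sigma^2\sum_{k=0}^n(1-2S_{kk})D_{kk}\Big\}.\tag{4}$$

Formula (6) of [1] prints $S_{1,1}$ in place of $S_{n,n}$. Our results hold for either version.

Let $\mathcal A_n\subset(0,\infty)^2$ be any nonempty, nonrandom set. A minimizer need not exist, so $\hat\theta$ denotes any measurable choice in $\mathcal A_n$ with $\hat R(\hat\theta)\le\inf_{\mathcal A_n}\hat R+\sigma^2/(n+1)$.

## III. Asymptotic Optimality Over Arbitrary Search Sets

We consider two settings.

- (N) Model (1) holds exactly, with an arbitrary vector $\mathbf c$.
- (G) The signal is zero-mean, stationary and Gaussian, and $\ln\Phi(\omega)=\sum_{k\in\mathbb Z}c_k^\circ e^{-\mathrm ik\omega}$ with $\sum_k(1+|k|)^{1/2}|c_k^\circ|\le B$.

Under (G), the $\hat c_k$ are not assumed normal, independent or unbiased. Put $\boldsymbol\mu=\mathbf c/\sigma$, and define the normalized loss and risk by

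$$\ell(\theta)=\frac{(n+1)L(\theta)}{\sigma^2},\qquad \rho(\theta)=\|(\mathbf I-\mathbf S)\boldsymbol\mu\|^2+\|\mathbf S\|_F^2.\tag{5}$$

Since $\rho\le(n+1)R/\sigma^2\le2\rho$, the quantity $\rho$ has the order of $n^2R$. Finally, let

$$\rho_n=\inf_{\mathcal A_n}\rho,\qquad m=n+\|\boldsymbol\mu\|,\qquad \kappa_n=2+\min\Big\{\ln m,\ \sum_{\theta\in\mathcal A_n}\frac1{\rho(\theta)}\Big\},\tag{6}$$

where the sum may be infinite.

*Theorem 2:* Assume (N) or (G). Let $\tau\ge1$ and $\lambda=\tau+\ln(\kappa_n\rho_n)$. With probability at least $1-Ce^{-\tau}$,

$$\rho_n-C(\lambda\sqrt{\rho_n}+\lambda^2)\le\inf_{\mathcal A_n}\ell\le\ell(\hat\theta)\le\rho_n+C(\lambda\sqrt{\rho_n}+\lambda^2).\tag{7}$$

The constant $C$ is absolute under (N) and depends only on $B$ under (G).

*Corollary 1:* Assume (N), or (G) with fixed $B$. If $\rho_n/(\ln\kappa_n)^2\to\infty$, then (2) holds and $EL(\hat\theta)\le\{1+o(1)\}\inf_{\mathcal A_n}EL(\theta)$. Either of the following conditions is sufficient:

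1. (A2);
2. (G) and $\rho_n/(\ln\ln n)^2\to\infty$.

Both results are proved in Appendix B. For the normal kernel, the first case contains the theorem of [1] and extends it to (G). The second case places no restriction on the size of the search set.

Condition (A2) goes back to Li [5]. For finite families under exactly normal noise, oracle inequalities are given in [6] and [7]. The remainder in [6] is, in our units, at least of order $(\rho_n\ln|\mathcal A_n|)^{1/2}+\ln|\mathcal A_n|$. On a grid of polynomial size, it is not $o(\rho_n)$ when $\rho_n=O(\ln n)$. Bounds free of the cardinality are known for ordered smoothers [8], [9], but these must be symmetric, which local linear smoothers generally are not. Barnhard [10] treats continuously indexed classes under exactly normal noise and regularity conditions on the class.

For the actual log-periodogram, the closest results concern the choice of a single truncation order for a projection estimator [11], [12]. They cover long-memory or non-Gaussian signals, which we do not, but they do not apply to a continuous family of nonprojection smoothers.

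Our proof compares the signal with a circulant one, in a quantitative form of the contiguity theorem of [13]. The main new step is a piecewise polynomial approximation of the whole family $\mathbf S(\theta)$. A known norming-set argument [16], [17], applied to random sketching in [18], then reduces the set $\{\rho\le t\}$ to $(t\ln m)^C$ points. A plain grid argument would use a power of $m$ instead.

## IV. ARMA and Other Signals

Let $\rho_n^*$ be the infimum of $\rho$ over $(0,\infty)^2$, so that $\rho_n\ge\rho_n^*$ for every search set.

*Theorem 3:* Let $\Phi$ be a fixed spectrum satisfying the summability condition in (G). The following hold for large $n$, with $C$ depending on $\Phi$ and, in (b), on $\beta$.

(a) If $\Phi$ is a nonconstant ARMA spectrum, then
$$\frac{\ln n}{C\ln\ln n}\le\rho_n^*\le C\ln n.$$

(b) If, for some $0<\beta<1$ and all large $k$,
$$\sum_{j\ge k}(c_j^\circ)^2\ge\exp(-k^\beta),\tag{8}$$
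then $\rho_n^*\ge C^{-1}(\ln n)^{\min(1,\,1/\beta-1)}$.

The proof is in Appendix C. Every positive ARMA spectrum has an exponentially decaying cepstrum, so it satisfies the summability condition. Theorems 2 and 3 therefore give the following.

*Corollary 2:* Let the signal be zero-mean, stationary and Gaussian. If it is a nonwhite ARMA signal with a positive spectrum, then for every sequence of search sets,

$$\frac{L(\hat\theta)}{\inf_{\mathcal A_n}L}=1+O_P\left\{\frac{(\ln\ln n)^{3/2}}{(\ln n)^{1/2}}\right\}.$$

If instead it satisfies (G) and (8), then (2) holds for every sequence of search sets.

The first statement covers all four simulation models of [1].

## V. Concluding Remarks

For Gaussian ARMA signals with a positive, nonconstant spectrum, *SURESmooth* is asymptotically optimal however finely and widely its parameters are searched.

Some limits remain. Non-Gaussian signals and other kernels are not treated, and the constants are not of practical size. The results concern near-global minimizers of $\hat R$, which the coordinate search of [1] need not find. We also do not know whether $\rho_n\to\infty$ alone implies (2) on a continuous search set.

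## Appendix A
## Proof of Theorem 1: Boundedness of $\mathbf S$

Fix a row $k$, and put $u_j=x_j-x_k$, $w_j=w_{kj}$ and $s_p=\sum_jw_ju_j^p$. The normal equations give

$$S_{kj}=\frac{w_j(s_2-u_js_1)}Q,\qquad Q=s_0s_2-s_1^2=\sum_{i<j}w_iw_j(x_i-x_j)^2\ge s_2.\tag{9}$$

The inequality follows by keeping the pairs that contain $k$. Direct computation shows

$$\sum_j\frac{S_{kj}^2}{w_j}=S_{kk}=\frac{s_2}Q=\max_g\frac{g(x_k)^2}{\sum_jw_jg(x_j)^2}\le1,\tag{10}$$

where $g$ ranges over nonzero affine functions. Hence $\|\mathbf S\|_F^2\le\operatorname{tr}\mathbf S$ and

$$|S_{kj}|\le\sqrt{w_{kj}},\qquad(\mathbf Sf)_k^2\le S_{kk}\sum_jw_{kj}f_j^2.\tag{11}$$

Let $I$ index some design points lying in an interval of length one, and let $\mathbf H$ be the hat matrix of the unweighted line fit on $I$. All weights within $I$ are at least $e^{-1/2}$, so (10) gives

$$S_{kk}\le e^{1/2}H_{kk}\quad(k\in I),\qquad\sum_{k\in I}S_{kk}\le2e^{1/2}.\tag{12}$$

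We now use a covering argument in the spirit of Stone [19]. Partition the line into unit intervals with an endpoint at $x_j$. Then

$$\sum_kw_{kj}S_{kk}\le4e^{1/2}\sum_{l\ge0}e^{-l^2/2}<12.$$

Summing the second inequality of (11) over $k$ gives $\|\mathbf S\|^2\le12$. Finally, $\mathbf S$ fixes the two-dimensional space of affine functions of $x_j$, so $\|\mathbf S\|_F^2\ge2$. ∎

## Appendix B
## Proof of Theorem 2: The Oracle Inequality

Constants $C$, $C_0$ are absolute, except that under (G) they may depend on $B$. Put $\mathbf z=(\hat{\mathbf c}-\mathbf c)/\sigma$.

### A. Concentration of the Empirical Cepstrum

*Lemma 1:* Under (N) or (G), for every fixed matrix $\mathbf A$, vector $\mathbf v$ and $\tau\ge1$, with probability at least $1-Ce^{-\tau}$,

$$|\mathbf z^T\mathbf A\mathbf z-\operatorname{tr}\mathbf A+\mathbf v^T\mathbf z|\le C\{\tau(\|\mathbf A\|_F+\|\mathbf v\|)+\tau^2\|\mathbf A\|\}.$$

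*Proof:* Assume (G). Then $e^{-B}\le\Phi\le e^B$. The weight $(1+|k|)^{1/2}$ is submultiplicative, so $\sum_k|k|^{1/2}|\gamma_k|\le e^B$.

Let $\Gamma$ be the covariance matrix of the data. Let $\Gamma^\circ$ be the circulant matrix with entries $\sum_l\gamma_{i-j+2nl}$, whose eigenvalues are the $\Phi(\omega_j)$. Each $\gamma_k$ contributes to $\min(|k|,2n)$ entries of $\Gamma^\circ-\Gamma$, so $\|\Gamma^\circ-\Gamma\|_F\le e^B$. The eigenvalues $\nu_i$ of $(\Gamma^\circ)^{-1}\Gamma$ therefore lie in $[e^{-2B},e^{2B}]$ and satisfy $\sum_i(\nu_i-1)^2\le e^{4B}$.

Let $P^\circ=N(0,\Gamma^\circ)$ and $\alpha=e^{-2B}/2$. Then

$$E^\circ\Big(\frac{dP}{dP^\circ}\Big)^{1+\alpha}=\prod_i\nu_i^{-\alpha/2}\{1-\alpha(\nu_i-1)\}^{-1/2}\le C,$$

because the logarithm of the $i$th factor is $O\{(\nu_i-1)^2\}$. By Hölder's inequality, $P(\mathcal E)\le CP^\circ(\mathcal E)^{\alpha/(1+\alpha)}$ for every event $\mathcal E$. After rescaling $\tau$, it suffices to work under $P^\circ$.

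Under $P^\circ$, the variables $\xi_j=\ln\{\hat\Phi_j/\Phi(\omega_j)\}+\gamma_E$, $0\le j\le n$, are independent. For $0<j<n$, $\xi_j$ is the shifted logarithm of an exponential variable, with mean $0$ and variance $\pi^2/6$. For $j=0,n$, it is the shifted logarithm of a $\chi_1^2$ variable, with mean $-\ln2$ and variance $\pi^2/2$. All these laws are log-concave. Also,

$$z_k=\frac1{n\sigma}\Big\{\frac{\xi_0+(-1)^k\xi_n}2+\sum_{j=1}^{n-1}\xi_j\cos\frac{\pi jk}n\Big\}.$$

Orthogonality of the cosines gives $\operatorname{Cov}(z_k,z_l)=D_{kl}+\{1+(-1)^{k+l}\}/(2n)$, and clearly $\|E\mathbf z\|\le C$. Thus $\mathbf z$ is the image of independent log-concave variables of bounded variance under a linear map of bounded norm, and $E\mathbf z\mathbf z^T-\mathbf I$ has bounded nuclear norm. The same is true under (N).

A log-concave law on the line with variance $V$ satisfies $\operatorname{Var}f\le12V\,E(f')^2$ [14]. This Poincaré inequality tensorizes, so $\operatorname{Var}f(\mathbf z)\le CE\|\nabla f(\mathbf z)\|^2$. Apply it to $(f-\operatorname{med}f)_\pm^{p/2}$, each of which vanishes with probability at least $1/2$, and use Hölder's inequality. This gives

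$$\|f-Ef\|_{L^p}\le Cp\,\big\|\,\|\nabla f\|\,\big\|_{L^p},\qquad p\ge2.\tag{13}$$

As in [15], we apply (13) twice: first to $f=\mathbf z^T\mathbf A\mathbf z+\mathbf v^T\mathbf z$, and then to $\|(\mathbf A+\mathbf A^T)\mathbf z\|$, whose mean is at most $C\|\mathbf A\|_F$. We obtain

$$\|f-Ef\|_{L^p}\le Cp(\|\mathbf A\|_F+\|\mathbf v\|)+Cp^2\|\mathbf A\|.$$

Since $|Ef-\operatorname{tr}\mathbf A|\le C(\|\mathbf A\|+\|\mathbf v\|)$, Markov's inequality with $p=2\tau$ completes the proof. ∎

### B. Polynomial Approximation of the Smoother

*Lemma 2:* There is an absolute $m_0$ with the following property. Let $m\ge\max(n,m_0)$, $\Lambda=\ln m$ and $t\ge2$. Then $\{\theta:\|\mathbf S(\theta)\|_F^2\le t\}$ is a union of at most $(t\Lambda)^C$ pieces. On each piece there are a bounded map $\zeta$ into $\mathbb R^4$ and a matrix $\mathbf P$ of polynomials of degree at most $11\Lambda^2$ such that every entry of $\mathbf S(\theta)-\mathbf P(\zeta(\theta))$ is at most $m^{-20}$ in absolute value.

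*Proof:* All estimates below hold once $m_0$ is large enough.

*Step 1: Preliminaries.* In the notation of (9), put $v_j=w_ju_j/\sqrt{s_2}$. Then $|v_j|\le\sqrt{w_j}\le1$ and

$$S_{kj}=\frac{w_j-v_j\sum_iv_i}{\sum_iw_i-(\sum_iv_i)^2}.\tag{14}$$

The denominator is $Q/s_2\ge1$, so $|\sum_iv_i|\le\sqrt n$. It follows that changing every $w_j$ and $v_j$ by at most $\eta\le m^{-3}$ changes (14) by at most $m^2\eta$.

Put $T=20\sqrt\Lambda$. Call row $k$ *isolated* if all other design points are at distance at least $T/2$ from $x_k$. Rows of $\mathbf S$ sum to one, so by (11) an isolated row is entrywise within $m^{-24}$ of the corresponding row of $\mathbf I$.

If $\Delta_{n-1}\ge T/2$, all rows are isolated, and these $\theta$ form one piece with $\mathbf P=\mathbf I$. Assume from now on that $\Delta_{n-1}<T/2$. Every row with $\Delta_k\ge T/2$ is isolated and has $S_{kk}^2\ge1/2$, so there are at most $2t$ such rows. Hence $\chi=\ln\Delta_0\le\ln T+2tr$.

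*Step 2: The case $r\le\Lambda^2$.* Here $\chi\le3t\Lambda^2$. For $\chi\le-40\Lambda$, all weights are $1+O(m^{-78})$, and $u_j/(\sum_iu_i^2)^{1/2}$ does not depend on $\chi$. By Step 1, raising such a $\chi$ to $-40\Lambda$ changes the entries of $\mathbf S$ by at most $m^{-70}$. It therefore suffices to approximate $\mathbf S$ within $m^{-21}$ on the rectangle

$$-40\Lambda\le\chi\le3t\Lambda^2,\qquad0<r\le\Lambda^2.$$

Fix a center $(\chi,r)$ in this rectangle, and put $\bar r=r+1/n$ and $\delta=1/(t\Lambda^5)$. For complex $|\zeta_1|,|\zeta_2|\le\delta$, consider the parameters $(\chi+\zeta_1,r+\bar r\zeta_2)$. The gaps become

$$\Delta_l(\zeta)=\Delta_l\exp(\zeta_1-l\bar r\zeta_2).$$

If $rl\le100t\Lambda^2$, the relative change is $O(\Lambda^{-3})$. Otherwise, both $\Delta_l$ and $|\Delta_l(\zeta)|$ are at most $e^{\chi+1-rl/2}\le e^{-40\Lambda^2}$. Thus every difference $d=x_i-x_j$ satisfies

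$$|d(\zeta)-d|\le C\Lambda^{-3}|d|+e^{-39\Lambda^2}.\tag{15}$$

Fix a row $k$. If the nearest neighbor of $x_k$ is farther than $T$ at the center, then by (15) the row is isolated for all real $\zeta$. We approximate it by a row of $\mathbf I$.

Otherwise, some $j$ satisfies $qm^{-40}\le|u_j|\le T$. Indeed, if the nearest neighbor is too close to serve, take the last $j$ with $\Delta_j\ge qm^{-40}$, which exists because $\Delta_0\ge m^{-40}$. Then $j<k$ and $\Delta_j<m^{-40}$, so $qm^{-40}\le u_j\le nm^{-40}$. Consequently

$$Q\ge s_2\ge e^{-T^2/2}q^2m^{-80}\ge e^{-3\Lambda^2}.$$

Consider a term $\phi=w_iw_j(x_i-x_j)^2$ of $Q$, and let $M=\max(|u_i|,|u_j|)$. If $M\le10\Lambda$, then (15) shows that both weights change by a factor $1+O(1/\Lambda)$, and

$$|\phi(\zeta)-\phi|\le C\phi/\Lambda+e^{-20\Lambda^2}.$$

If $M>10\Lambda$, use the bound $\operatorname{Re}u_l(\zeta)^2\ge u_l^2/2-1$, which follows from (15) for every $l$. It shows that $\phi$ and $|\phi(\zeta)|$ are at most $CM^2e^{-M^2/4}\le e^{-21\Lambda^2}$. Summing over pairs gives $|Q(\zeta)-Q|\le Q/2$.

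The same bound on $\operatorname{Re}u_l(\zeta)^2$ shows that the numerator in (9) is $O(n)$. Hence $S_{kj}(\zeta)$ is holomorphic and bounded by $e^{4\Lambda^2}$ on the polydisc. By Cauchy's estimates, its Taylor polynomial of degree $\lceil10\Lambda^2\rceil$ has error at most $m^{-21}$ for $|\zeta_1|,|\zeta_2|\le\delta/2$.

In the coordinates $(\chi,\ln\bar r)$, the rectangle has sides $O(t\Lambda^2)$ and $O(\Lambda)$. Dividing it into cells of side at most $\delta/4$ gives at most $(t\Lambda)^C$ pieces.

*Step 3: The case $r>\Lambda^2$.* Now $q<e^{-\Lambda^2}$. Let $p$ be the first index with $x_p\le T$. The rows $k<p$ are isolated, and Step 1 gives $p\le\min(2t,n-1)$. In every row $k\ge p$, the indices $j<p$ have $w_j,|v_j|\le m^{-25}$.

In row $p$, we have $u_j=-x_p\{1+O(q)\}$ for $j>p$. The pairs $(w_j,v_j)$, $j>p$, therefore agree within $O(qT^2)$.

For a row $k>p$, put

$$f(u)=u^2e^{-u^2/2},\qquad w_*=e^{-x_p^2/2}\ge m^{-200},\qquad s_*=\sum_{j\le p}f(x_j)\ge x_p^2w_*.$$

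We claim that $s_2=\sum_jf(x_j-x_k)=s_*\{1+O(m^{-100})\}$. The term $j=p$ equals $f(x_p)\{1+O(qT^2)\}$, and the terms $j>p$ total at most $nq^2x_p^2\le m^{-100}s_*$.

For the terms $j<p$, note that $|f'|\le m^{-199}$ on $[(1-q^2)T,\infty)$. Replacing $x_j-x_k$ by $x_j$ thus costs at most $m^{-198}qx_p$ in total. This is at most $2m^{-198}s_*$, because $q/x_p\le2w_*$. To see the last inequality, use $q/x_p=1/x_{p-1}\le1$ if $x_p\le1$, and $q\le w_*$ if $x_p>1$. The claim follows.

So in all rows $k>p$, up to $O(m^{-100})$, the pair $(w_j,v_j)$ equals $(w_*,w_*x_p/\sqrt{s_*})$ for $j=p$ and $(1,0)$ for $j>p$.

By Step 1, $\mathbf S$ is entrywise within $m^{-22}$ of a block diagonal matrix $\operatorname{diag}(\mathbf I_p,\mathbf M)$. Here $\mathbf M$ is constant on each of the four blocks determined by $\{p\}$ and $\{p+1,\ldots,n\}$. Take these four constants as $\zeta$, and use one piece for each value of $p$. ∎

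### C. Norming Sets

The next lemma is the Fekete point argument of [16], [17]. We include its short proof.

*Lemma 3:* Let $Z\subset\mathbb R^4$ be bounded and nonempty, and let $d\ge1$ be an integer. There is a set $Z_0\subset Z$ of at most $(d^2+1)^4$ points such that $\sup_Z|f|\le C\max_{Z_0}|f|$ for all polynomials $f$ of degree at most $d$.

*Proof:* The polynomials of degree at most $d^2$, restricted to $Z$, have a basis $g_1,\ldots,g_N$ with $N\le(d^2+1)^4$. Choose $Z_0=\{\zeta^1,\ldots,\zeta^N\}$ so that $|\det(g_i(\zeta^j))|$ is at least half its supremum. Cramer's rule gives $\sup_Z|g|\le2N\max_{Z_0}|g|$ for every $g$ in the span. Apply this to $g=f^d$, and note that $(2N)^{1/d}\le C$. ∎

### D. Completion of the Proof

Put $\mathbf b=(\mathbf I-\mathbf S)\boldsymbol\mu$ and

$$U(\theta)=\|(\mathbf I-\mathbf S)(\boldsymbol\mu+\mathbf z)\|^2+2\operatorname{tr}\mathbf S-\|\mathbf z\|^2.$$

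Up to a term free of $\theta$, $(n+1)\hat R/\sigma^2$ equals $U+2S_{00}+2S_{nn}$. For the version printed in [1], it equals $U+2S_{00}+4S_{11}-2S_{nn}$. In both cases, Theorem 1 gives $U(\hat\theta)\le\inf_{\mathcal A_n}U+9$.

Since $\ell=\|\mathbf S\mathbf z-\mathbf b\|^2$, we have

$$\begin{aligned}X_1&:=U-\ell=2\mathbf b^T\mathbf z-2(\mathbf z^T\mathbf S\mathbf z-\operatorname{tr}\mathbf S),\\X_2&:=\ell-\rho=\mathbf z^T\mathbf S^T\mathbf S\mathbf z-\operatorname{tr}(\mathbf S^T\mathbf S)-2\mathbf b^T\mathbf S\mathbf z.\end{aligned}\tag{16}$$

By Theorem 1, each $X_i$ has the form in Lemma 1 with $\|\mathbf A\|\le12$ and $\|\mathbf A\|_F+\|\mathbf v\|\le C\sqrt{\rho(\theta)}$. Lemma 1 with $\mathbf A=\mathbf I$ also shows that $\|\mathbf z\|^2\le Cm\tau^2$ with probability at least $1-Ce^{-\tau}$. We work on this event.

Suppose $m\ge m_0$, and let $\mathcal A(t)=\{\theta\in\mathcal A_n:\rho(\theta)\le t\}$. We claim that, whenever $\mathcal A(t)$ is nonempty, it has a nonrandom subset $\mathcal N_t$ with $|\mathcal N_t|\le(t\kappa_n)^{C_0}$ and

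$$\sup_{\mathcal A(t)}|X_i|\le C\max_{\mathcal N_t}|X_i|+C\tau^2,\qquad i=1,2.\tag{17}$$

If the minimum in (6) is attained by the sum, then $|\mathcal A(t)|\le t\kappa_n$, and we take $\mathcal N_t=\mathcal A(t)$.

Otherwise, $\kappa_n\ge\Lambda$, and we intersect $\mathcal A(t)$ with the pieces of Lemma 2. On each piece, replace $\mathbf S$ by $\mathbf P(\zeta)$ in (16), including inside $\mathbf b$. Because $\|\boldsymbol\mu\|\le m$, this changes $X_i$ by at most $Cm^{-10}(1+\|\mathbf z\|^2)\le C\tau^2$. The result is a polynomial in $\zeta$ of degree at most $22\Lambda^2$. Apply Lemma 3 to the image of the intersection under $\zeta$, and choose one preimage of each point of $Z_0$. The union over all pieces is the required $\mathcal N_t$.

Now apply Lemma 1 at every point of $\mathcal N_t$, for $t=2,4,8,\ldots$, with $\tau+(C_0+1)\ln(t\kappa_n)$ in place of $\tau$. The failure probabilities sum to at most $Ce^{-\tau}$. Outside these failures, for all $\theta\in\mathcal A_n$,

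$$|X_1|+|X_2|\le C\{\lambda_\theta\sqrt{\rho(\theta)}+\lambda_\theta^2\},\qquad\lambda_\theta=\tau+\ln\{\kappa_n\rho(\theta)\}.\tag{18}$$

If $m<m_0$, then $\|\mathbf z\|\le C\tau$, and (18) follows directly from (16).

Write $s=\rho(\theta)-\rho_n$. Then

$$\lambda_\theta-\lambda=\ln(1+s/\rho_n)\le\min\{(s/\rho_n)^{1/2},4s^{1/4}\}.$$

By Young's inequality, the right side of (18) is at most $s/2+\mathcal D$, where $\mathcal D=C(\lambda\sqrt{\rho_n}+\lambda^2)$. It follows that $\inf_{\mathcal A_n}\ell\ge\rho_n-\mathcal D$ and $\inf_{\mathcal A_n}U\le\rho_n+\mathcal D$. At $\hat\theta$, we obtain

$$\rho_n+s/2-\mathcal D\le U(\hat\theta)\le\rho_n+\mathcal D+9.$$

So $s\le4\mathcal D+18$, and $\ell(\hat\theta)\le\rho_n+3s/2+\mathcal D\le\rho_n+7\mathcal D+27$. This proves (7). ∎

*Proof of Corollary 1:* The hypothesis gives $\ln(\kappa_n\rho_n)=o(\sqrt{\rho_n})$, so (7) implies (2). Integrating (7) over $\tau$ gives $E\ell(\hat\theta)\le\{1+o(1)\}\rho_n$ and $\inf E\ell\ge E\inf\ell\ge\{1-o(1)\}\rho_n$. Under (A2), $\kappa_n\to2$ and $\rho_n\to\infty$. Under (G), $\|\mathbf c\|\le B$, so $\kappa_n\le C\ln n$. ∎

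## Appendix C
## Proof of Theorem 3: Size of the Oracle Risk

Here constants may depend on $\Phi$ and $\beta$, and $n$ is large. The aliasing identity $c_k=\sum_lc^\circ_{k+2nl}$ gives

$$\sum_{k=0}^n|c_k-c_k^\circ|\le Bn^{-1/2}.\tag{19}$$

For the lower bounds, we may assume $\rho_n^*<\ln n$. Choose $\theta$ with $t=\rho(\theta)\le\min(2\rho_n^*,\ln n)$. Then

$$\|\mathbf S\|_F^2\le t,\qquad\|\mathbf S\mathbf c-\mathbf c\|^2\le t/n.\tag{20}$$

*Lemma 4:* Suppose $\Phi\not\equiv1$ and (20) holds with $2\le t\le\ln n$. Then $1/r\le Ct$. Moreover, there are an integer $k_1\le Ct\ln t$ and numbers $|F_l|\le n^3$ such that

$$(\mathbf S\mathbf c)_k=\sum_{l\ge0}F_l\,q^{l(k-k_1)},\qquad k_1<k\le n.\tag{21}$$

*Proof:* First, let $0<\varepsilon\le1$ and $\Delta_k\ge\varepsilon$. Taking $g(x)=x$ in (10) gives $S_{kk}^{-1}\le\sum_jw_j(x_j/x_k)^2$. The points $x_j\ge x_k/2$ are $\varepsilon/2$-separated and satisfy $x_j/x_k\le1+|u_j|/\varepsilon$, so they contribute at most $C(\varepsilon)$. The other points contribute at most

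$$\frac{e^{-x_k^2/8}}{1-q}\le\frac{x_ke^{-x_k^2/8}}\varepsilon\le C(\varepsilon).$$

Hence $S_{kk}\ge1/C(\varepsilon)$, and (20) implies

$$\#\{k:\Delta_k\ge\varepsilon\}\le C(\varepsilon)\,t.\tag{22}$$

Next, fix $k_*\ge0$ with $c^\circ_{k_*}\ne0$. By (11), (19) and (20), $S_{k_*k_*}$ is bounded away from zero. Let $J>k_*$ be a large fixed integer. Suppose that $r\le1/J$ and $\Delta_0\le1/J$. Then $x_0,\ldots,x_J$ lie in a unit interval, and their gaps lie in $[\Delta_0/e,\Delta_0]$. Their unweighted leverages are therefore $O(1/J)$, which contradicts (12) for large $J$.

So either $r>1/J$, or $\Delta_k\ge1/(eJ)$ for all $k\le\min(n-1,1/r)$. In both cases, (22) gives $1/r\le Ct$, and hence $1/(1-q)\le Ct$.

By (22), some $k\le Ct$ has $\Delta_k<1$, so $\bar a=\max(a,1)\le Cte^{Crt}$. Let $i$ be the first index with $x_i\le1$, and put

$$\delta=\frac{x_i}{4\bar a},\qquad k_1=i+\Big\lceil\frac{\ln(4\bar a)}r\Big\rceil.$$

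Then $k_1\le Ct\ln t$ and $x_{k_1}\le\delta$.

For $j<l$, let $g_{jl}$ be the line through $(x_j,c_j)$ and $(x_l,c_l)$, and let $\pi_{jl}=e^{-(x_j^2+x_l^2)/2}(x_j-x_l)^2$. Expanding (9) shows that $(\mathbf S\mathbf c)_k=F(x_k)$, where

$$F(x)=\frac{\sum_{j<l}\pi_{jl}\,e^{x(x_j+x_l)}g_{jl}(x)}{\sum_{j<l}\pi_{jl}\,e^{x(x_j+x_l)}}.$$

For complex $|x|\le\delta$, each exponent has modulus at most $1/2$. The denominator thus has real part at least $\frac12\sum\pi_{jl}$.

Since $x_j-x_l\ge(1-q)x_j$, we have $|g_{jl}(x)|\le Ct(1+\delta/x_j)$. For $j<i$, $\delta/x_j\le1$. For $j\ge i$, $\pi_{jl}\,\delta/x_j\le x_i^2\le Ct^2\pi_{i,i+1}$. Therefore $F$ is holomorphic and bounded by $Cn^2t^3\le n^3$ on $|x|\le\delta$. Cauchy's estimates give (21). ∎

*Part (b).* Let $K=k_1+\lceil5\ln n/r\rceil\le Ct\ln n$. By (21), $|(\mathbf S\mathbf c)_k-F_0|\le2n^{-2}$ for $K\le k\le n$. With (19) and (20), this gives

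$$\sum_{k=K}^n(c_k^\circ-F_0)^2\le Ct/n.$$

Since $\sum_{k\ge n/2}(c_k^\circ)^2\le C/n$, it follows that $nF_0^2\le Ct/n$. Hence $\sum_{k\ge K}(c_k^\circ)^2\le Ct/n\le n^{-1/2}$. Now (8) gives $(Ct\ln n)^\beta\ge\frac12\ln n$, as required.

*Part (a), lower bound.* We use the principle, due to Gonchar [20], that a multivalued function cannot be approximated too quickly by rational functions. The argument below is self-contained.

Factoring the ARMA spectrum gives $c_k^\circ=k^{-1}\sum_{i=1}^d\nu_i\alpha_i^k$ for $k\ge1$. Here $d\ge1$, the $\nu_i$ are nonzero integers, and the $\alpha_i$ are distinct with $0<|\alpha_i|<1$. Thus $\Psi(\zeta)=\sum_{k\ge0}c_k^\circ\zeta^k$ has the rational derivative

$$\Psi'(\zeta)=\sum_{i=1}^d\frac{\nu_i\alpha_i}{1-\alpha_i\zeta}.$$

Let $s\ge1$ be a constant to be chosen, and put $K=k_1+\lceil s/r\rceil$ and $M=\lceil5\ln n/s\rceil$. Define $g_k=c_k^\circ$ for $k<K$, and $g_k=\sum_{l<M}F_lq^{l(k-k_1)}$ for $k\ge K$. By (19)–(21), $|g_k-c_k^\circ|\le n^{-1/3}$ for $k\le n$. For $k>n$, this difference is at most $n^4$. Hence $G(\zeta)=\sum_kg_k\zeta^k$ satisfies

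$$|G'-\Psi'|\le Cn^{-1/3}\qquad\text{on }|\zeta|=1/2.$$

The function $G$ is rational, with denominator $V(\zeta)=\prod_{l<M}(1-q^l\zeta)$. Moreover,

$$W=(G'-\Psi')\,V^2\prod_i(1-\alpha_i\zeta)$$

is a polynomial of degree at most $K+2M+d$. Put $\zeta_1=1/\alpha_1$ and $A=|\zeta_1|+1$. The maximum principle, applied outside the circle $|\zeta|=1/2$, gives $|W|\le C^{K+M}n^{-1/3}$ on $|\zeta|\le A$.

Fix $\varrho_0\le1$ so that $\zeta_1$ is the only pole of $\Psi'$ within distance $2\varrho_0$ of $\zeta_1$. Put $\varrho_l=|q^{-l}-\zeta_1|$. On a circle $|\zeta-\zeta_1|=\varrho$ with $\varrho\in[\varrho_0/2,\varrho_0]$, we have

$$|1-q^l\zeta|\ge\frac{\min(1,|\varrho-\varrho_l|)}{2A}.$$

This is seen by treating $q^l\le1/(2A)$ and $q^l>1/(2A)$ separately. The logarithm of the right side has average at least $-C$ over $\varrho$, uniformly in $\varrho_l$. So $|V|\ge C^{-M}$ on one of these circles.

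On that circle, $G'$ integrates to zero, whereas $\Psi'$ integrates to $-2\pi\mathrm i\nu_1$. Consequently

$$1\le|\nu_1|\le C_1^{K+M}n^{-1/3},$$

where $C_1\ge e$ does not depend on $s$. Taking $s=30\ln C_1$ forces $K\ge C^{-1}\ln n$. Since $K\le Ct\ln t$ and $t\le\ln n$, we conclude that $t\ge\ln n/(C\ln\ln n)$.

*Part (a), upper bound.* Choose $p=O(\ln n)$ with $\sum_{k=p}^nc_k^2\le1/n$, and take $r=1$ and $a=ne^p$. Each $x_j$ with $j<p$ is at distance at least $n$ from all other design points. By (11) and the unit row sums, the first $p$ columns of $\mathbf I-\mathbf S$ have entries $O(ne^{-n^2/4})$. Theorem 1 then gives $\|(\mathbf I-\mathbf S)\boldsymbol\mu\|\le C$. Only $O(\ln n)$ design points exceed one, so (12) gives $\|\mathbf S\|_F^2\le\operatorname{tr}\mathbf S\le C\ln n$. ∎
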